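# Dimension-Free Convolutional Emulation of Darcy Posteriors with Short-Range Priors, and Lower Bounds for Dense Networks and Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks (CNNs) have been observed to emulate elliptic forward maps better than dense networks and Gaussian processes (GPs). We prove such a separation for Darcy flow on a periodic lattice with $N$ unknowns. The prior is log-Gaussian, with arbitrary fixed variance and correlation length proportional to the mesh width. Sources and sensors are smooth, inputs are whitened, and noise and errors are measured on the scale of the fluctuations of the data. A CNN with random filters and a read-out fitted by ridge regression approximates the full posterior within $\varepsilon$ in total variation from $\exp(C\log^3(1/\varepsilon))$ forward solves, *independently of $N$*. Under a nondegeneracy condition, every rotation-equivariant procedure that reads $b$ bits per solve needs at least $cN^2/b$ solves to reach a fixed small error. This includes ensemble Kalman calibration followed by a Gaussian-initialized dense network of any size trained by stochastic gradient descent. Under the same condition, no polynomial number of prior draws makes a rotation-invariant GP emulator consistent in mean square, linear dimension reduction needs $cN$ latent variables, and all Gaussian approximations of the posterior fail.

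## 1. Introduction

Bayesian uncertainty quantification (UQ) for inverse problems calls for many evaluations of an expensive forward map. The calibrate-emulate-sample scheme [5] spends a limited number of solves on training an emulator, and then samples the emulated posterior. The scheme scales only if the required training set grows slowly with the number of unknowns.

Lan, Li and Shahbaba [12] proposed to treat the unknown field as an image and to emulate with a CNN. On an elliptic problem with 1681 unknowns and a prior correlated over a few mesh cells, their CNN was more accurate than a dense network or a GP. Their theorem bounds an approximation error under a Fourier moment hypothesis. It does not count forward solves or distinguish between the emulators. This leaves two questions. How many solves does a CNN need as the dimension grows? Can the other emulators keep up?

The available surrogate theory does not settle these questions. Dimension-independent rates, as in [2] and the survey [18], rest on the decay of an expansion of the prior. They give no uniform control when the correlation length shrinks and all $N$ variables become comparably important. Structured networks can also imitate PDE solvers [10, 11]. Those are expressivity results, in which the weights are constructed from the equation.

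In learning theory, the symmetry of a training algorithm is a known source of lower bounds [16, 1]. Li, Zhang and Arora [13] used it to construct a task with sample complexity $O(1)$ for a CNN and $\Omega(N^2)$ for dense networks. Wang and Wu [19] separated the effects of locality and weight sharing. The targets in these works are designed for the purpose. A forward map is given in advance, and it couples all pixels through a Green function.

Stochastic homogenization suggests why convolution should nevertheless help. For uniformly elliptic media, Duerinckx, Gloria and Otto [8] showed that the fluctuations of macroscopic observables are governed by averages of one stationary field. Log-normal media are more delicate [6]. We prove the structural statement needed here directly, for any variance and without elliptic regularity theory.

For the lattice model of Section 2, this paper makes the following contributions:

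1. it gives a CNN, trained by convex optimization, that learns the posterior from a number of solves independent of $N$;
2. under a nondegeneracy condition, it proves that rotation-equivariant procedures must read $cN^2$ bits of solver output, and sign-equivariant procedures $cN$ bits;
3. under the same condition, it proves a superpolynomial lower bound for rotation-invariant GP emulators trained on prior draws, and rules out low-dimensional linear reductions and Gaussian approximations.

To our knowledge, this is the first proved separation in sample complexity between convolutional and dense emulators for an elliptic coefficient-to-observation map.

Section 2 sets up the inverse problem. Section 3 states the results, and Section 4 relates them to the example in [12]. Section 5 discusses their scope. The proofs are in Appendices A–C.

## 2. Bayesian UQ for the Elliptic Inverse Problem

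### 2.1. Forward Map – Lattice Darcy Flow

Fix $d\ge2$. For $L\ge3$, let $\mathbb T_L=(\mathbb Z/L\mathbb Z)^d$ represent the unit torus with mesh width $1/L$. The edge $e=(x,i)$ joins $x$ to its neighbor in direction $i$, so there are $N=dL^d$ edges. We write $|e-e'|$ for the periodic sup-distance between base points. The operator $\nabla$ takes differences along edges, and $\nabla^*$ is its adjoint.

The whitened unknown $\xi\in\mathbb R^N$ is an image with $d$ channels and prior $\mu_0=\mathcal N(0,I_N)$. The conductances are $a_e=\exp(u_e)$, where

$$u(x)=(K\xi)(x)=\sum_{z\in\mathbb Z^d}\kappa(z)\,\xi(x-z),\qquad \kappa(z)\in\mathbb R^{d\times d}.$$

The filter $\kappa$ does not depend on $L$. Thus $N$ is proportional to the number of correlation cells.

Let $f,g_1,\dots,g_m$ be real functions on the unit torus. Let $f_L$ be $f(\cdot/L)$ minus its lattice mean. The mean-zero pressure $p$ and the forward map $\mathcal G:\mathbb R^N\to\mathbb R^m$ are defined by

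$$L^2\,\nabla^*(a\nabla p)=f_L,\qquad \mathcal G_j(\xi)=L^{-d/2}\sum_{x\in\mathbb T_L}g_j(x/L)\,p(x). \tag{2.1}$$

The physical reading of sensor $j$ is $L^{-d/2}\mathcal G_j$. We always assume:

**(A)** $\sum_z(1+|z|)\|\kappa(z)\|<\infty$, and $\sum_{\omega\in\mathbb Z^d}(1+|\omega|)|\hat h(\omega)|\le1$ for $h=f,g_1,\dots,g_m$.

The bound $1$ is only a normalization. The lower bounds also use:

**(ND)** The symbol $\sum_z\kappa(z)e^{-\mathrm i z\cdot t}$ is invertible for all $t\in\mathbb R^d$, and $\liminf_{L\to\infty}L^{-d/2}|\mathbb E\mathcal G_1|>0$.

The second part says that the mean reading of one sensor does not vanish.

### 2.2. Sampling Target – Exact and Emulated Posteriors

The data are $y=\mathcal G(\xi)+\eta$ with $\eta\sim\mathcal N(0,\tau^2I_m)$. Under (A) and (ND), the variance of $\mathcal G_1$ stays between two positive constants for large $L$ (Proposition 3.1). So (2.1) places the noise on the scale of the signal. The posterior is

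$$\frac{d\mu^y}{d\mu_0}(\xi)=\frac1Z\exp\Big(-\frac{|y-\mathcal G(\xi)|^2}{2\tau^2}\Big).$$

Replacing $\mathcal G$ by an emulator $\mathcal G^e$ gives the emulated posterior $\mu^{e,y}$.

Fix $z_0>0$ and call $y$ *typical* if $|y-\mathbb E\mathcal G|\le z_0$. For large $z_0$, data drawn from the model are typical with probability close to one, uniformly in $L$. We write $\|\cdot\|_r$ for the norm of $L^r(\mu_0)$. Constants $c,C>0$ never depend on $L$.

## 3. Scaling of Emulators with the Dimension

### 3.1. Structure – A Sum of Local Nonlinear Terms

Expand a function of $\xi$ in orthonormal Hermite polynomials as $\sum_\alpha c_\alpha H_\alpha$. Let $\operatorname{diam}\alpha$ be the diameter of the set of edges on which $\alpha$ is nonzero. Let $P_k$ be the projection onto the terms with $|\alpha|=k$.

**Proposition 3.1.** *Assume (A). With constants depending only on $d$ and $\kappa$, each $\Psi=\mathcal G_j$ satisfies*

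$$\|\partial_{\xi_e}\Psi\|_4\le CN^{-1/2},\qquad \|\Psi-\mathbb E\Psi\|_4\le C,\qquad \big\|\,\|D_\xi^2\Psi\|_{\rm op}\big\|_4\le CN^{-1/4}. \tag{3.1}$$

*For all $R,J\ge1$, its Hermite coefficients satisfy*

$$\sum_{\operatorname{diam}\alpha>R}|c_\alpha|^2\le CR^{-1/2},\qquad \sum_{|\alpha|>J}|c_\alpha|^2\le Ce^{-c\sqrt J}. \tag{3.2}$$

*If (ND) also holds, then for every $k_0$ there are $k_1$ and $c_1>0$ such that, for each large $L$,*

$$\|P_k\mathcal G_1\|_2\ge c_1\quad\text{for some odd }k\in[k_0,k_1]. \tag{3.3}$$

*Proof.* See Appendix A. ∎

The forward map is therefore close to a sum of local terms, and these terms stay nonlinear as $N\to\infty$. The first property gives the upper bound. The two together give the lower bounds.

### 3.2. Emulation – Convolutional Neural Network

The network has one convolutional ReLU layer, one pooling layer and a linear output.

- **Convolution.** Let $W\subset\mathbb T_L$ be the ball of radius $R$ about the origin, and let $\xi_{x+W}$ be the patch at $x$. Independently draw $M$ filters $\theta_l$, uniform on the unit sphere of $\mathbb R^{d|W|}$, and biases $\beta_l$, uniform on $[-J,J]$.
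- **Pooling.** Cut the unit torus into $q^d$ equal boxes $S$ and set
$$X_{S,l}(\xi)=L^{-d/2}\sum_{x/L\in S}(\theta_l\cdot\xi_{x+W}-\beta_l)_+ .$$
- **Training.** Draw $\xi^{(1)},\dots,\xi^{(n)}$ independently from $\mu_0$. Set $\mathcal G^e_j=v_0+v\cdot X$, where $(v_0,v)$ minimizes
$$\frac1n\sum_{i=1}^n\big(\mathcal G_j(\xi^{(i)})-v_0-v\cdot X(\xi^{(i)})\big)^2+\lambda|v|^2 .$$

The equation enters the training only through the labels.

**Theorem 3.2.** *Assume (A) and let $0<\varepsilon<1/2$. There are $R,J,M,q,n,\lambda$, depending only on $d,\kappa,m,\varepsilon$, with*

$$R,\,J,\,M,\,q,\,n\le\exp\big(C\log^3(m/\varepsilon)\big),\qquad C=C(d,\kappa),$$

*such that for every $L\ge3$, with probability at least $1-\varepsilon$,*

$$\|\mathcal G-\mathcal G^e\|_2\le\varepsilon. \tag{3.4}$$

*On this event, for $y$ drawn from the model,*

$$\mathbb E_y\,d_{\rm TV}(\mu^y,\mu^{e,y})\le\varepsilon/\tau .$$

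*On the same event, $d_{\rm TV}(\mu^y,\mu^{e,y})\le C'\varepsilon$ for every typical $y$, where $C'=C'(d,\kappa,m,\tau,z_0)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** For fixed $\varepsilon$, the arithmetic cost of training is linear in $N$. The proof also allows each label to be stored with $O(\log(Nm/\varepsilon))$ bits.

**Remark 2.** Gradients can be extracted from training on values alone, as proposed in [12]. Let $\mathcal S_t=\sum_ke^{-kt}P_k$ be the Ornstein–Uhlenbeck semigroup. By Mehler's formula, $\mathcal S_t\mathcal G^e$ is a network of the same architecture with a Gaussian-smoothed ReLU. By (3.2) and (3.4),

$$\|D\mathcal S_t\mathcal G^e-D\mathcal G\|_2\le t^{-1/2}\varepsilon+Ct .$$

Taking $t=\varepsilon^{2/3}$ gives a gradient error $C\varepsilon^{2/3}$, again independent of $N$.

### 3.3. Emulation – Dense Networks and Other Equivariant Procedures

A *procedure* has access to a map $\Psi:\mathbb R^N\to\mathbb R^m$ and to a random seed independent of $\Psi$. It chooses $n$ inputs, possibly adaptively, and reads $b$ bits of each output. It then returns a probability measure $\mathcal A(\Psi)$ on $\mathbb R^N$. It may depend on $y$ and use unlimited computation.

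The procedure is *equivariant* under a group of orthogonal matrices if $\mathcal A(\Psi\circ Q)$ and $(Q^{-1})_\#\mathcal A(\Psi)$ have the same law for every $Q$ in the group. The standard examples [16, 13] arise because transforming the inputs and the first-layer weights together commutes with training.

- **All of $O(N)$.** Training inputs may be prior draws, or whitened ensemble Kalman iterates started from the prior. The emulator may be a dense network of any width and depth, with i.i.d. centered Gaussian first-layer weights, trained by stochastic gradient descent. It may also be an isotropic GP with tuned hyperparameters. The output is $\mu^{e,y}$.
- **Coordinate sign changes.** This larger class of procedures also contains dense networks trained by Adam and locally connected networks without weight sharing, both with independent symmetric initial weights. It contains stationary GPs with one length scale per pixel.

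**Theorem 3.3.** *Assume (A) and (ND), and fix $\tau,z_0$. There are $\varepsilon_0,c>0$ such that the following hold for all large $L$ and all typical $y$.*

1. *An $O(N)$-equivariant procedure with $nb\le cN^2$ satisfies $d_{\rm TV}(\mathcal A(\mathcal G),\mu^y)>\varepsilon_0$ with probability at least $1-e^{-cN^2}$.*
2. *A sign-equivariant procedure with $nb\le cN$ satisfies the same inequality with probability at least $1-e^{-cN}$.*

*Proof.* See Appendix C. ∎

**Remark 3.** Symmetry alone cannot give larger powers of $N$. By (3.2), $\|\mathcal G\circ Q-\mathcal G\circ Q'\|_2\le C\|Q-Q'\|_{\rm op}$. Take an $\varepsilon$-net of the group and multiply it by a Haar-random element. A procedure that knows $\mathcal G$ can select among the corresponding maps $\mathcal G\circ Q$ by median-of-means estimates of the squared error. This is equivariant, and uses $O_\varepsilon(N^2)$ or $O_\varepsilon(N)$ solves respectively.

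### 3.4. Emulation – Gaussian Processes

Consider a kernel with square-integrable sections and $\mathcal K(Q\xi,Q\xi')=\mathcal K(\xi,\xi')$ for $Q\in O(N)$. It may depend on $N$, but not on the labels. Trained on prior draws, the GP predictor lies in the span of the constants and the sections $\mathcal K(\cdot,\xi^{(i)})$. The law of this span is rotation invariant, so the next theorem applies even to exact labels.

**Theorem 3.4.** *Assume (A) and (ND). For every $A>0$ there is $c_A>0$ such that, for all large $L$,*

$$\mathbb E\,\inf_{h\in V}\|\mathcal G_1-h\|_2\ge c_A$$

*whenever $V\subset L^2(\mu_0)$ is a random subspace of dimension at most $N^A$ with $O(N)$-invariant law.*

*Proof.* See Appendix C. ∎

### 3.5. Dimension Reduction – Linear Encoders and Gaussian Approximations

Likelihood-informed methods [7, 20] update the prior only on a subspace, and have recently been combined with emulation [3]. Call a measure *$r$-reduced* if it is the product of an arbitrary law on some $r$-dimensional subspace and the standard Gaussian on its orthogonal complement. The posterior of any emulator that first compresses $\xi$ to $r$ linear features is of this form.

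**Theorem 3.5.** *Assume (A) and (ND), and fix $\tau,z_0$. There are $\varepsilon_0,c>0$ such that, for all large $L$ and all typical $y$, we have $d_{\rm TV}(\nu,\mu^y)>\varepsilon_0$ whenever $\nu$ is Gaussian or is $r$-reduced with $r\le cN$.*

*Proof.* See Appendix C. ∎

## 4. Illustration

Sample the exponential covariance $\sigma^2\exp(-|x-x'|/\ell)$ at the edge midpoints and periodize it, with $\ell$ a fixed number of mesh cells. Its matrix symbol is analytic, and it is positive definite by Poisson summation. The square root of the symbol therefore gives an exponentially decaying filter $\kappa$ with invertible symbol. The prior in [12] has this kernel, with $\sigma=1.25$ and $\ell=5$ cells.

Take a nonconstant smooth source and let $g_1=f$. The reading is then a convex function of $a$. By Jensen's inequality its mean is at least the reading at the mean conductances, which is bounded below. So (A) and (ND) hold after normalization, for every $\sigma,\ell>0$. At a fixed small error, the theorems give:

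| Method | Requirement as $N\to\infty$ |
|---|---|
| CNN of Section 3.2 | $O(1)$ solves suffice |
| Locally connected network, or dense network with Adam | at least $cN/b$ solves |
| Dense network with stochastic gradient descent | at least $cN^2/b$ solves |
| Rotation-invariant GP on prior draws | more than $N^A$ solves for $L^2$ error below a constant depending on $A$ |
| Linear encoder | latent dimension at least $cN$ |

The advantage of the CNN agrees with the experiment in [12]. That experiment used finite elements, Neumann conditions and point sensors, so it is not literally an instance of our model.

## 5. Conclusion

For lattice Darcy flow with a short-range log-Gaussian prior, convolution and pooling remove the dimension from the number of training solves. Rotation-equivariant training at finite precision pays a quadratic price, whatever the size of the network.

The lower bounds concern learning the posterior as a distribution, which is what allows sampling without further solves. They do not concern a single draw, which rejection sampling produces at bounded expected cost for fixed $m,\tau$ and typical data. The upper bound is quasi-polynomial in $1/\varepsilon$, and its constants are not meant for practical use.

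Three extensions remain open here: polynomial dependence on $1/\varepsilon$ when the filters are also trained, physical boundaries with point sensors, and uniformity when the mesh is refined inside each correlation cell.

## Appendix A. Proof of Proposition 3.1

We use the following dimension-free facts for the standard Gaussian measure:

- the logarithmic Sobolev inequality $\operatorname{Ent}(Y^2)\le2\mathbb E|DY|^2$;
- the Poincaré inequality $\|Y-\mathbb EY\|_4\le C\|DY\|_4$;
- the identities $\mathbb E\|D^kY\|_{\rm HS}^2=\sum_{j\ge k}\frac{j!}{(j-k)!}\|P_jY\|_2^2$ and $\|\mathbb ED^kY\|_{\rm HS}=\sqrt{k!}\,\|P_kY\|_2$.

At fixed $L$, the derivatives of the forward map grow at most exponentially in $|\xi|$. So the expectations below are finite.

### A.1. Projection formulas

Let $\Pi$ be the orthogonal projection of the edge space onto the range of $a^{1/2}\nabla$. Pairings $\langle\cdot,\cdot\rangle$ are extended bilinearly to complex vectors.

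For $\omega\in\mathbb Z^d$, put $\mathsf e_\omega(x)=e^{2\pi\mathrm i\omega\cdot x/L}$ and $\lambda_\omega=4\sum_i\sin^2(\pi\omega_i/L)$. Set $F^\omega=\nabla\mathsf e_\omega/(L\lambda_\omega)$ if $\lambda_\omega\ne0$, and $F^\omega=0$ otherwise. In the first case $L\nabla^*F^\omega=\mathsf e_\omega$. Since nonzero $\lambda_\omega$ are at least $16/L^2$, we have $|F^\omega_e|\le1$.

Let $w^\omega=\Pi a^{-1/2}F^\omega$. Equation (2.1) says that $La^{1/2}\nabla p=\sum_\omega\hat f(\omega)w^\omega$. Therefore

$$\mathcal G_j=\sum_{\omega,\omega'}\hat f(\omega)\hat g_j(\omega')\,\mathcal G^{\omega,\omega'},\qquad \mathcal G^{\omega,\omega'}=L^{-d/2}\langle w^{\omega'},w^\omega\rangle. \tag{A.1}$$

We prove (3.1) and (3.2) for every $\Psi=L^{-d/2}\langle w',w\rangle$ in which $w$ and $w'$ are combinations of the $w^\omega$ with coefficients of $\ell^1$ norm at most one. This covers both $\mathcal G_j$ and $\mathcal G^{\omega,\omega'}$.

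Identify an edge vector $v$ with a diagonal matrix. Solving (2.1) with conductances $ae^v$ gives

$$w(u+v)=e^{v/2}(\Pi e^v\Pi)^{-1}w,\qquad \Psi(u+v)=L^{-d/2}\langle w',(\Pi e^v\Pi)^{-1}w\rangle. \tag{A.2}$$

On the right, $\Pi,w,w'$ are evaluated at $u$, and the inverse is taken on the range of $\Pi$. In particular,

$$\partial_{u_{e'}}w_e=\tfrac12U_{ee'}w_{e'},\qquad U=I-2\Pi. \tag{A.3}$$

Expanding the inverse as a Neumann series gives

$$D_u^k\Psi[v_1,\dots,v_k]=L^{-d/2}\sum_{(B_1,\dots,B_j)}(-1)^j\langle w',v_{B_1}\Pi v_{B_2}\cdots\Pi v_{B_j}w\rangle. \tag{A.4}$$

The sum is over the at most $2^kk!$ ordered partitions of $\{1,\dots,k\}$, and $v_B=\prod_{i\in B}v_i$.

### A.2. Two lemmas

The first lemma uses the logarithmic Sobolev inequality to raise integrability, as in Marahrens and Otto [14]. The orthogonality of $U$ takes the place of uniform ellipticity.

**Lemma A.1.** *We have $\sup_e\|w_e\|_8\le C$.*

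*Proof.* By Minkowski's inequality it suffices to treat $w=w^\omega$. By stationarity, the law of $Y_e=|w_e|$ then depends only on the direction of $e$. Since $\sum_eY_e^2\le\sum_ea_e^{-1}$, we get $\mathbb EY_e^2\le C_0$ for all $e$.

Let $s_e=\mathbb EY_e^8$. Apply Jensen's inequality to $\log Y_e^{-6}$ under the measure with density $Y_e^8/s_e$. This gives

$$\operatorname{Ent}(Y_e^8)\ge\tfrac13\,s_e\log(s_e/C_0^4).$$

The logarithmic Sobolev inequality and (A.3) give

$$\operatorname{Ent}(Y_e^8)\le32\,\mathbb E\,Y_e^6|D_\xi w_e|^2\le8\|K\|^2\,\mathbb E\sum_{e'}U_{ee'}^2Y_e^6Y_{e'}^2 .$$

Because $U$ is orthogonal, $(U_{ee'}^2)$ is doubly stochastic. Sum over $e$ and use $Y_e^6Y_{e'}^2\le\frac34Y_e^8+\frac14Y_{e'}^8$ to obtain

$$\sum_es_e\log(s_e/C_0^4)\le24\|K\|^2\sum_es_e .$$

By convexity of $s\log s$, the average of the $s_e$ is at most $C_0^4\exp(24\|K\|^2)$. Each $s_e$ is at most $d$ times this average, and $\|K\|\le\sum_z\|\kappa(z)\|$. ∎

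The second lemma is deterministic.

**Lemma A.2.** *For all positive conductances and all integers $R\ge1$,*

$$\sum_{|e-e'|\ge R}\Pi_{ee'}^2\le2N/R .$$

*Proof.* We may assume $R\le L/2$. Let $E$ be the set of edges based in a cube of $R^d$ vertices. Call a vertex interior if all its incident edges belong to $E$. At most $2dR^{d-1}$ endpoints of edges in $E$ are not interior.

If $v$ vanishes on $E$, then $\Pi v=a^{1/2}\nabla z$ with $\nabla^*a\nabla z=\nabla^*a^{1/2}v=0$ at interior vertices. By the maximum principle, the restriction of $\Pi v$ to $E$ is determined by the values of $z$ at the non-interior endpoints. So $1_E\Pi1_{E^c}$ has rank at most $2dR^{d-1}$. It is a contraction, hence

$$\sum_{e\in E,\ e'\notin E}\Pi_{ee'}^2\le2dR^{d-1}.$$

Sum over the $L^d$ translates of the cube. Each pair with $|e-e'|\ge R$ is counted $R^d$ times. ∎

### A.3. Proof of (3.1) and (3.2)

By (A.4), $\partial_{u_e}\Psi=-L^{-d/2}w_ew'_e$. Lemma A.1 and the summability of $\kappa$ give the first bound in (3.1), and the Poincaré inequality gives the second. For the third, use

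$$\|D_u^2\Psi\|_{\rm op}\le3L^{-d/2}\max_e|w_e|\max_e|w'_e|$$

together with $\mathbb E\max_e|w_e|^8\le CN$, and likewise for $w'$.

*High degrees.* The matrix $\Pi^{\circ2}=(\Pi_{ee'}^2)$ is symmetric with row sums $\Pi_{ee}\le1$, so it is a contraction on $\ell^2$. A term of (A.4) with $j$ blocks, viewed as a $k$-tensor, has squared Hilbert–Schmidt norm

$$L^{-d}\big\langle|w'|^2,(\Pi^{\circ2})^{j-1}|w|^2\big\rangle\le L^{-d}\Big(\sum_e|w'_e|^4\Big)^{1/2}\Big(\sum_e|w_e|^4\Big)^{1/2}.$$

Consequently

$$\mathbb E\|D_u^k\Psi\|_{\rm HS}^2+\mathbb E\|D_\xi^k\Psi\|_{\rm HS}^2\le C^k(k!)^2,\qquad k\ge1. \tag{A.5}$$

For $1\le k\le J/2$ this yields $\sum_{j>J}\|P_j\Psi\|_2^2\le(2Ck^2/J)^k$. Taking $k=\lfloor c\sqrt J\rfloor$ proves the second bound in (3.2) for large $J$. For bounded $J$ it follows from (3.1).

*Large diameters.* For $e\ne e'$,

$$\partial_{u_e}\partial_{u_{e'}}\Psi=L^{-d/2}\Pi_{ee'}(w'_ew_{e'}+w'_{e'}w_e).$$

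By Cauchy–Schwarz and the two lemmas,

$$\mathbb E\sum_{|e-e'|\ge R}|\partial_{u_e}\partial_{u_{e'}}\Psi|^2\le\frac CN\Big(\frac NR\Big)^{1/2}\Big(\mathbb E\sum_{e,e'}\Pi_{ee'}^2\big(|w'_e|^8+|w_{e'}|^8\big)\Big)^{1/2}\le CR^{-1/2}.$$

Now write $D_\xi^2\Psi=K^{\mathsf T}(D_u^2\Psi)K$ as a sum over two shifts $z,z'$. When $|z|,|z'|\le R/4$, its entries at distance greater than $R$ come from entries of $D_u^2\Psi$ at distance greater than $R/2$. The other shifts have total weight at most $C/R$ by (A), and are controlled by (A.5). Hence

$$\sum_{\operatorname{diam}\alpha>R}|c_\alpha|^2\le\sum_{|e-e'|>R}\sum_\alpha\alpha_e\alpha_{e'}|c_\alpha|^2=\sum_{|e-e'|>R}\|\partial_{\xi_e}\partial_{\xi_{e'}}\Psi\|_2^2\le CR^{-1/2}.$$

### A.4. Proof of (3.3)

Regard $\mathcal G_1=L^{-d/2}\langle w',w\rangle$ as a function of $u$, and define

$$\varphi_L(t)=L^{-d/2}\sum_e\frac{d}{dt}\,\mathbb E\,\mathcal G_1(u+t1_e).$$

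Adding a constant $s$ to $u$ multiplies $\mathcal G_1$ by $e^{-s}$. So $\varphi_L(0)=-L^{-d/2}\mathbb E\mathcal G_1$, which stays away from zero by (ND).

The rank-one case of (A.2) gives

$$\frac d{dt}\mathcal G_1(u+t1_e)=-L^{-d/2}\,w_ew'_e\,\frac{e^t}{(1-\Pi_{ee}+e^t\Pi_{ee})^2}.$$

Let $x$ be an endpoint of $e$, and let $\square$ be a lattice square containing $e$. The vector $a^{1/2}\nabla1_x$ lies in the range of $\Pi$. The unit circulation around $\square$, multiplied by $a^{-1/2}$, lies in its kernel. Testing $1_e$ against these vectors gives

$$\Pi_{ee}\ge\frac{a_e}{\sum_{e'\ni x}a_{e'}},\qquad 1-\Pi_{ee}\ge\frac{a_e^{-1}}{\sum_{e'\in\square}a_{e'}^{-1}}.$$

So both quantities have negative moments of every order, uniformly in $L$. By Hölder's inequality and Lemma A.1,

$$|\varphi_L(t)|\le Ce^{-|t|},\qquad t\in\mathbb R. \tag{A.6}$$

By (ND), $\|K^{-1}\|\le C$. The Cameron–Martin formula then shows that $\varphi_L$ is entire, and

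$$|\varphi_L^{(k-1)}(0)|=L^{-d/2}\Big|\sum_e\mathbb E\,\partial_{u_e}^k\mathcal G_1\Big|\le C^k\sqrt{k!}\,\|P_k\mathcal G_1\|_2 . \tag{A.7}$$

In particular the $\varphi_L$ are uniformly bounded on compact subsets of $\mathbb C$.

If (3.3) fails, there is a sequence $L\to\infty$ along which $\|P_k\mathcal G_1\|_2\to0$ for every odd $k\ge k_0$. By (A.7), a subsequence of the even parts of $\varphi_L$ converges locally uniformly to a polynomial. By (A.6) this polynomial is zero. That contradicts the lower bound on $|\varphi_L(0)|$. ∎

## Appendix B. Proof of Theorem 3.2

Let $0<\delta<1/2$. With sufficiently large $C_1$ and $C_2$, set

$$R=\lceil\delta^{-4}\rceil,\quad D_0=d(2R+1)^d,\quad J=\lceil C_1\log^2(1/\delta)\rceil,\quad q=\lceil\sqrt{D_0}/\delta\rceil,$$

$$B=(C_2JD_0)^J,\quad M=\lceil\delta^{-2}q^dB^4\rceil,\quad n=\lceil\delta^{-6}D_0^2(q^dM+1)^2\rceil,\quad\lambda=\delta^2.$$

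Each is at most $\exp(C\log^3(1/\delta))$. The patch dimension $D'=d|W|$ lies between $2$ and $D_0$.

**Step 1: weight sharing.** Take $\Psi=\mathcal G^{\omega,\omega'}$ and write $\mathsf e=\mathsf e_{\omega+\omega'}$. Keep its Hermite terms with $1\le|\alpha|\le J$ and $\operatorname{diam}\alpha\le R$. By (3.2), their sum is within $C\delta$ of $\Psi-\mathbb E\Psi$ in $L^2$.

Assign to each vertex $x$ the fraction $\sum_i\alpha_{(x,i)}/|\alpha|$ of each retained term, and call the resulting sum $\Psi_x$. Then $\Psi_x$ depends only on $\xi_{x+W}$, and $\sum_x\|\Psi_x\|_2^2\le\operatorname{Var}\Psi\le C$.

Translating the medium gives $\Psi(\xi(\cdot-x))=\mathsf e(x)\Psi(\xi)$. Since the assignment commutes with translations,

$$\Psi_x=L^{-d/2}\,\mathsf e(x)\,h(\xi_{x+W})$$

for one centered polynomial $h$ of degree at most $J$, with $\|h\|_2\le C$.

Disjoint patches are independent. Therefore, for any function $h'$ of a patch and any numbers $t_x$,

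$$\operatorname{Var}\Big(L^{-d/2}\sum_xt_x\,h'(\xi_{x+W})\Big)\le CD_0\max_x|t_x|^2\,\|h'\|_2^2. \tag{B.1}$$

Replace $\mathsf e(x)$ by its value $\mathsf e_S$ at a corner of the pooling box containing $x/L$. By (B.1), this costs at most $C|\omega+\omega'|\delta$ in $L^2$.

**Step 2: random filters.** We write $h$ approximately as a mixture of ReLU units and sample the mixture, as in [17].

The $j$th Hermite space is isometric to the space of symmetric $j$-tensors, with $H_j(\theta\cdot\zeta)$ corresponding to $\theta^{\otimes j}$ for a unit vector $\theta$. For $\theta$ uniform on the sphere and $\zeta$ standard Gaussian in $\mathbb R^{D'}$,

$$\mathbb E|\langle T,\theta^{\otimes j}\rangle|^2=\frac{\mathbb E|\langle T,\zeta^{\otimes j}\rangle|^2}{\mathbb E|\zeta|^{2j}}\ge\frac{j!\,\|T\|^2}{D'(D'+2)\cdots(D'+2j-2)}\ge D_0^{-j}\|T\|^2 .$$

Inverting this frame operator gives

$$P_jh(\zeta)=\mathbb E_\theta\big[r_j(\theta)H_j(\theta\cdot\zeta)\big],\qquad \mathbb E|r_j|^2\le CD_0^{\,j}.$$

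Let $\chi(t)=\chi_0(t/J)$, where $0\le\chi_0\le1$ is a fixed smooth function supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For $j\le J$,

$$(\chi H_j)(t)=\int_{-J}^J(\chi H_j)''(\beta)\,(t-\beta)_+\,d\beta,\qquad \sup|(\chi H_j)''|\le(CJ)^J .$$

Hypercontractivity gives $\|H_j\|_4\le3^{j/2}$, so $\|H_j-\chi H_j\|_2\le2\cdot3^{J/2}e^{-J^2/32}$.

Put $\gamma(\theta,\beta)=2J\sum_{j=1}^Jr_j(\theta)(\chi H_j)''(\beta)$. Then $\mathbb E|\gamma|^2\le B^2$ and

$$\big\|h-\mathbb E_{\theta,\beta}[\gamma(\theta,\beta)(\theta\cdot\zeta-\beta)_+]\big\|_2\le CJ(3D_0)^{J/2}e^{-J^2/32}\le\delta/\sqrt{D_0}.$$

Replacing the expectation by the average over the $M$ filters adds an expected squared error of at most $B^2(1+J^2)/M\le C\delta^2/D_0$. The corresponding read-out $v_{S,l}=\mathsf e_S\gamma(\theta_l,\beta_l)/M$ satisfies $\mathbb E|v|^2\le q^dB^2/M\le1$.

Apply (B.1), sum over $\omega,\omega'$ using (A.1) and (A), and take real parts. For each $j$ we obtain a vector $v^*$, depending on the filters, with

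$$\mathbb E_{\rm filters}\big[\operatorname{Var}(\mathcal G_j-v^*\cdot X)+\delta^2|v^*|^2\big]\le C\delta^2. \tag{B.2}$$

**Step 3: training.** Each feature is $\sqrt{dD_0}$-Lipschitz in $\xi$. So every centered coordinate of $Y=(\mathcal G_j,X)$ has $L^4$ norm at most $C\sqrt{D_0}$.

Let $\Sigma$ be the covariance of $Y$, and let $\widehat\Sigma$ and $\bar Y$ be its empirical covariance and mean. Bounding the entries separately gives

$$\mathbb E\big[\|\widehat\Sigma-\Sigma\|_{\rm HS}+|\bar Y-\mathbb EY|^2\big]\le CD_0(q^dM+1)/\sqrt n\le C\delta^3 .$$

With probability at least $1-C\delta$, the quantity in brackets is at most $\delta^2$.

Let $\hat v$ be the fitted read-out, and put $\hat s=(1,-\hat v)$ and $s^*=(1,-v^*)$. The fitted intercept is $\hat s\cdot\bar Y$. On the event above,

$$\begin{aligned}\|\mathcal G_j-\mathcal G_j^e\|_2^2&=\hat s^{\mathsf T}\Sigma\hat s+\big(\hat s\cdot(\bar Y-\mathbb EY)\big)^2\le\hat s^{\mathsf T}\widehat\Sigma\hat s+\delta^2|\hat s|^2\\&\le s^{*\mathsf T}\widehat\Sigma s^*+\delta^2|s^*|^2\le s^{*\mathsf T}\Sigma s^*+2\delta^2|s^*|^2 .\end{aligned}$$

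By (B.2) and Markov's inequality, the last expression is at most $\delta$ with probability at least $1-C\delta$. Taking $\delta=c\varepsilon^2/m$ and a union bound over $j$ proves (3.4).

The argument also applies to labels that are within $C\delta$ of $\mathcal G_j$ in $L^2$ and have bounded centered fourth moment. Since $|\mathbb E\mathcal G_j|\le C\sqrt N$, clipping at $\pm(C\sqrt N+1/\delta)$ and rounding to multiples of $\delta$ produces such labels. This proves the precision claim in Remark 1.

**Step 4: posteriors.** The joint laws of $(\xi,y)$ under $\mathcal G$ and $\mathcal G^e$ differ by at most $\|\mathcal G-\mathcal G^e\|_2/(2\tau)$ in total variation. The average distance between their conditionals given $y$ is at most twice that amount. This is the first posterior bound.

For typical $y$, Jensen's inequality and (3.1) give

$$Z\ge\exp\big(-(z_0^2+Cm)/(2\tau^2)\big). \tag{B.3}$$

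The likelihood is $\tau^{-1}$-Lipschitz in $\mathcal G$. Hence $d_{\rm TV}(\mu^y,\mu^{e,y})\le\|\mathcal G-\mathcal G^e\|_2/(\tau Z)$, which is the second bound. ∎

## Appendix C. Proofs of Theorems 3.3–3.5

Besides McDiarmid's bounded differences inequality, we use two published results.

- **Second-order Poincaré inequality** [4, Theorem 2.2]. Let $Y$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $s^2>0$. Its total variation distance from the Gaussian with the same mean and variance is at most $2\sqrt5\,s^{-2}\|DY\|_4\,\big\|\|D^2Y\|_{\rm op}\big\|_4$.
- **Concentration on the orthogonal group** [15, Theorem 5.17]. On either component of $O(N)$, a function that is $\Lambda$-Lipschitz in Hilbert–Schmidt norm deviates from its Haar mean by more than $t$ with probability at most $2\exp(-c(N-2)t^2/\Lambda^2)$, where $c$ is absolute.

Write $\mu=\mu^y$, and let $\mu_Q$ be the posterior for the forward map $\mathcal G\circ Q$. Choose an odd $k=k(L)\in[3,k_1]$ as in (3.3), and define

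$$\Phi_j(Q)=\mathbb E\big[(P_k\mathcal G_1)(Q\xi)\,(P_k\mathcal G_j)(\xi)\big].$$

### C.1. The posterior has few approximate symmetries

**Lemma C.1.** *There are $\varepsilon_1,\rho>0$ such that, for large $L$, typical $y$ and all $Q\in O(N)$,*

$$d_{\rm TV}(\mu,\mu_Q)\le2\varepsilon_1\quad\Longrightarrow\quad\max_j|\Phi_j(Q)|\ge\rho .$$

*Proof.* Otherwise there are $L\to\infty$, $y_L$ and $Q_L$ along which both quantities tend to zero. Let $\mathcal G^0=\mathcal G-\mathbb E\mathcal G$. Pass to a subsequence on which $y_L-\mathbb E\mathcal G\to z$ and the covariance of $(\mathcal G^0,\mathcal G^0\circ Q_L)$ converges.

By (3.1), each fixed linear combination of these $2m$ functions has a gradient bounded in $L^4$, and a Hessian whose operator norm tends to zero in $L^4$. The second-order Poincaré inequality makes it asymptotically Gaussian. If its limiting variance is zero, this is immediate. So the pair converges in law to $(A\zeta,A'\zeta)$, for matrices $A,A'$ and a standard Gaussian vector $\zeta$.

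The measures $\mu$ and $\mu_{Q_L}$ have the same normalizing constant $Z\le1$. Their likelihoods therefore differ by $o(1)$ in $L^1(\mu_0)$. In the limit, $|A\zeta-z|^2=|A'\zeta-z|^2$ almost surely. Comparing quadratic terms gives $A^{\mathsf T}A=A'^{\mathsf T}A'$, so $A$ and $A'$ have the same row space.

By convergence of the covariances, there are fixed numbers $t_j$ with

$$\Big\|\mathcal G_1^0\circ Q_L-\sum_jt_j\mathcal G_j^0\Big\|_2\to0 .$$

Take the inner product with $(P_k\mathcal G_1)\circ Q_L$. Since $P_k$ commutes with rotations, we get $\|P_k\mathcal G_1\|_2^2=\sum_jt_j\Phi_j(Q_L)+o(1)\to0$. This contradicts (3.3). ∎

**Lemma C.2.** *There is $c_2>0$ such that, for large $L$ and typical $y$, the event $d_{\rm TV}(\mu,\mu_Q)\le2\varepsilon_1$ has probability at most*

1. *$e^{-c_2N^2}$, if $Q$ is Haar distributed on $O(N)$;*
2. *$e^{-c_2N}$, if $Q$ is a uniformly random sign change in any fixed orthonormal basis.*

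*Proof.* Identify the $k$th Hermite space isometrically with symmetric $k$-tensors. Let $T'$ represent $P_k\mathcal G_j$. Let $T$ represent the part of $P_k\mathcal G_1$ with diameter at most $R$. By (3.2), we can fix $R$ so large that

$$\widetilde\Phi(Q)=\langle T,Q^{\otimes k}T'\rangle$$

is within $\rho/2$ of $\Phi_j(Q)$ for all $Q$. By Lemma C.1 and a union bound over $j$, it suffices to bound the probability that $|\widetilde\Phi|\ge\rho/2$.

View $T$ as an $N\times N^{k-1}$ matrix $T^\flat$. Its row $e$ has squared norm at most $\|\partial_{\xi_e}\mathcal G_1\|_2^2\le C/N$. Rows with $|e-e'|>2R$ are orthogonal. Hence

$$\|T^\flat\|_{\rm op}^2\le CR^d/N. \tag{C.1}$$

This bound does not depend on the orthonormal basis.

*Rotations.* Changing one tensor slot at a time gives

$$|\widetilde\Phi(Q)-\widetilde\Phi(Q')|\le k\,\|T^\flat\|_{\rm op}\|T'\|\,\|Q-Q'\|_{\rm HS}\le CN^{-1/2}\|Q-Q'\|_{\rm HS}.$$

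Since $k$ is odd, every $k$-tuple contains an index of odd multiplicity. Flip its sign and the sign of one index outside the tuple. This preserves Haar measure on each component of $O(N)$ and negates the corresponding entry of $Q^{\otimes k}T'$. So $\widetilde\Phi$ has mean zero on each component, and concentration proves the first claim.

*Signs.* The mean is zero by the same parity argument. In the chosen basis, changing the $i$th sign changes $\widetilde\Phi$ by at most $2k\|T(i,\cdot)\|\,\|T'(i,\cdot)\|$. By (C.1), the squares of these bounds sum to at most $C/N$. McDiarmid's inequality proves the second claim. ∎

### C.2. Proof of Theorem 3.3

Let $Q$ be Haar distributed on the relevant group. Put $\Delta=N^2$ for rotations and $\Delta=N$ for signs.

Fix a measure $\nu$. If $\mu_Q$ and $\mu_{Q_0}$ are both within $\varepsilon_1$ of $\nu$, then $d_{\rm TV}(\mu_{QQ_0^{-1}},\mu)\le2\varepsilon_1$. Lemma C.2 therefore gives

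$$\mathbb P_Q\big(d_{\rm TV}(\nu,\mu_Q)\le\varepsilon_1\big)\le e^{-c_2\Delta}.$$

For a fixed seed, the output of the procedure belongs to a list of at most $2^{nb}$ measures. This list does not depend on $Q$. By equivariance and a union bound,

$$\mathbb P\big(d_{\rm TV}(\mathcal A(\mathcal G),\mu)\le\varepsilon_1\big)=\mathbb P\big(d_{\rm TV}(\mathcal A(\mathcal G\circ Q),\mu_Q)\le\varepsilon_1\big)\le2^{nb}e^{-c_2\Delta}.$$

Take $\varepsilon_0=\varepsilon_1$ and $c=c_2/2$. ∎

### C.3. Proof of Theorem 3.4

We use a dimension count of the kind that underlies the polynomial barrier for kernels [9]. This time choose $k$ from (3.3) with $k_0>\max(A,2)$. Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$. It is the part of the $k$th Hermite space represented by traceless tensors. It is irreducible under $O(N)$ and has dimension at least $cN^k$.

Let $T$ again be the part of $P_k\mathcal G_1$ with diameter at most $R$. Since $k\ge3$, each entry of its trace over two slots is a sum of at most $CR^d$ nonzero terms. So $\|\operatorname{tr}T\|^2\le CR^d$.

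On symmetric tensors, $\operatorname{tr}\operatorname{tr}^*\ge cN$. This follows from the polynomial identity $\Delta_\xi|\xi|^2=|\xi|^2\Delta_\xi+2N+4\,\xi\cdot D_\xi$, because $\Delta_\xi$ and multiplication by $|\xi|^2$ represent positive multiples of $\operatorname{tr}$ and $\operatorname{tr}^*$. Hence $T$ is within $CR^{d/2}N^{-1/2}$ of a traceless tensor.

Choose $R$ large and then $L$ large. The projection $h$ of $\mathcal G_1$ onto $\mathcal H_k$ then satisfies $\|h\|_2\ge c_1/2$.

Add the constants to $V$, and let $P_V$ be the orthogonal projection onto it. Invariance of its law and Schur's lemma give

$$\mathbb E\|P_Vh\|_2^2\le\frac{N^A+1}{\dim\mathcal H_k}\,\|h\|_2^2=o(1).$$

Testing $\mathcal G_1^0-P_V\mathcal G_1^0$ against $h/\|h\|_2$ yields

$$\operatorname{dist}(\mathcal G_1,V)\ge\|h\|_2-\|\mathcal G_1^0\|_2\,\|P_Vh\|_2/\|h\|_2 .$$

The expectation of the right side is at least $c_1/4$ for large $L$. ∎

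### C.4. Proof of Theorem 3.5

Suppose that, in some orthonormal basis, $\nu$ is invariant under sign changes of all but $r\le c_2N$ coordinates. We claim that

$$d_{\rm TV}(\nu,\mu)>\varepsilon_1. \tag{C.2}$$

Otherwise each of these sign changes satisfies $d_{\rm TV}(\mu,\mu_Q)\le2\varepsilon_1$. They form a fraction $2^{-r}>e^{-c_2N}$ of all sign changes, contradicting Lemma C.2. This proves (C.2), and with it the claim for $r$-reduced measures.

Now let $\nu$ be Gaussian. The overlap of $\mu$ and $\mu_0$ is at least $Z$, which is bounded below by (B.3). We may assume $d_{\rm TV}(\nu,\mu)\le Z/2$. Then the Hellinger affinity of $\nu$ and $\mu_0$ is at least $Z/2$.

If $s_i$ are the covariance eigenvalues of $\nu$, this affinity is at most $\prod_i\big(2\sqrt{s_i}/(1+s_i)\big)^{1/2}$. It follows that

$$c\le s_i\le C,\qquad\sum_i(s_i-1)^2\le C .$$

Round the $s_i$ to the grid $1+\delta N^{-1/2}\mathbb Z$, keeping the mean and eigenvectors. For small $\delta$, the resulting Gaussian $\nu'$ has relative entropy at most $C\delta^2$ with respect to $\nu$. Fix $\delta$ so that $d_{\rm TV}(\nu,\nu')\le\varepsilon_1/2$.

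If $\nu'$ has $r$ distinct eigenvalues, the bound on the sum of squares gives $r^3\le CN/\delta^2$. In each eigenspace choose an orthonormal basis in which the projection of the mean is a multiple of the first vector. Then $\nu'$ is invariant under sign changes of all but $r=o(N)$ coordinates. By (C.2), $d_{\rm TV}(\nu',\mu)>\varepsilon_1$, and therefore $d_{\rm TV}(\nu,\mu)>\varepsilon_1/2$. ∎
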